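# ON THE RADII FOR WHICH THE QUADRATIC MINIMIZATION PROBLEM ON AN ELLIPSOID IS SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded linear operators $A$, $B$ between real Hilbert spaces and a fixed $f$, we study the set of radii $R>0$ for which $\|Au-f\|$ attains its infimum on the ellipsoid $\|Bu\|\le R$. For every $B\ne0$ we list the sets that occur as $A$ and $f$ vary. If $B$ has infinite rank, and its range is not closed or its kernel is infinite-dimensional, they are exactly the $F_\sigma$ subsets of $(0,\infty)$. We also give the list for normally solvable operators with prescribed kernels. For problems whose optimal value is strictly decreasing in $R$, we find all possible norms of the normal solution as functions of $R$.

*AMS Subject Classification (2020):* Primary 49J27; Secondary 47A52

*Key Words:* quadratic functional, ellipsoid, existence of solutions, normal solvability

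**1.** Let $H$, $F$, $G$ be real Hilbert spaces, let $A:H\to F$ and $B:H\to G$ be bounded linear operators, and let $f\in F$. This paper is concerned with the family of problems

$$J(u)=\|Au-f\|^2\to\inf,\qquad \|Bu\|\le R, \tag{1}$$

where $R>0$. We write $R(A)$ for the range of $A$ and call $A$ *normally solvable* if this range is closed.

Jaćimović, Krnić and Potapov [**1**], continuing [**2**], asked when (1) is solvable for all $f$. For normally solvable $A$ and $B$ they proved that this happens exactly when

$$\text{(i)}\ \ R(A^*)\cap R(B^*B)=\{0\}\qquad\text{or}\qquad\text{(ii)}\ \ \operatorname{Ker}A+\operatorname{Ker}B\ \text{ is closed}.$$

Related existence results concern two ellipsoids [**3**], abstract splines [**4**], and pairs satisfying Morozov's condition $\|Au\|^2+\|Bu\|^2\ge c\|u\|^2$, $c>0$ [**5**].

The radius cannot enter a criterion of solvability of (1) for all $f$, since $f$ and $R$ may be rescaled together. In regularization, however, $f$ is given and $R$ is varied. So we ask: *which subsets of $(0,\infty)$ have the form*

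$$S=S(A,B,f)=\{R>0:\ \text{problem (1) has a solution}\}\,?$$

We know of no earlier work on this question. Theorem 2 answers it for each $B\neq0$. Theorem 3 answers it for normally solvable pairs that violate (i) and (ii), and there the answer depends only on

$$n=\dim\big(R(A^*)\cap R(B^*B)\big).$$

Theorem 4 describes the norm of the solution when the optimal value is strictly decreasing. Theorem 5 shows that the answer for a polyhedron is much simpler. The closest result in spirit that we know is the theorem of Dixmier and Foiaş [**6**] that the point spectra of bounded operators on a separable Hilbert space are the bounded $F_\sigma$ sets. We do not use it.

Denote by $J_*(R)$ the infimum in (1). Let $\nu(R)$ be the norm of the normal (least norm) solution, with $\nu(R)=\infty$ for $R\notin S$. A *half-line* is an interval unbounded above. For normally solvable $B$, the operator $B^+:R(B)\to H$ is a bounded right inverse of $B$. Note that

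$$S(A,B,\lambda f)=\lambda S(A,B,f),\qquad \lambda>0. \tag{2}$$

Let $Z$ be the set of minimizers of $J$ on all of $H$. Put $\rho=\inf\{\|Bu\|:u\in Z\}$, with $\rho=\infty$ if $Z=\emptyset$. Clearly $(\rho,\infty)\subseteq S$. The remaining radii are restricted by the following lemma.

LEMMA 1. *For each $R\in S$ with $R\le\rho$, let $u_R$ be a solution of (1). Then $B^*Bu_R\perp\operatorname{Ker}A$, and $B^*Bu_R\in R(A^*)$ if $R<\rho$. If $S\ne(0,\infty)$, the vectors $Bu_R$ are linearly independent.*

*Proof.* Slater's condition holds, so there is a multiplier $\alpha\ge0$ with

$$(A^*A+\alpha B^*B)u_R=A^*f,\qquad \alpha(\|Bu_R\|-R)=0. \tag{3}$$

If $\alpha>0$, then $B^*Bu_R\in R(A^*)$. If $\alpha=0$, then $u_R\in Z$ and hence $\|Bu_R\|=R=\rho$. In that case $u_R$ minimizes $\|Bu\|$ on $Z=u_R+\operatorname{Ker}A$, so $B^*Bu_R\perp\operatorname{Ker}A$. This proves the first assertion, and also that $\|Bu_R\|=R$ in both cases.

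For $v$ in the linear span of the $u_R$ and any $\alpha\ge0$,

$$(A^*A+\alpha B^*B)v=0\ \Longrightarrow\ Av=0\ \Longrightarrow\ \|Bv\|^2=\langle B^*Bv,v\rangle=0. \tag{4}$$

In particular, different radii have different multipliers.

Suppose the vectors $Bu_R$ are dependent. Take a shortest relation $\sum_{i=1}^pc_iBu_i=0$ among them. Then $p\ge2$, all $c_i\ne0$, and the relation is unique up to a factor. Let $\alpha_i$ be the multiplier of $u_i$ and put

$$\pi_i(\alpha)=\prod_{l\ne i}(\alpha-\alpha_l),\qquad v(\alpha)=\sum_ic_i\pi_i(\alpha)u_i,\qquad q(\alpha)=\sum_ic_i\pi_i(\alpha).$$

The product $(\alpha-\alpha_i)\pi_i(\alpha)$ does not depend on $i$. Therefore (3) gives

$$(A^*A+\alpha B^*B)v(\alpha)=q(\alpha)A^*f.$$

Assume $q(\alpha)=0$ for some $\alpha\ge0$. By (4), $Bv(\alpha)=0$, so all the numbers $\pi_i(\alpha)$ are equal. As the $\alpha_i$ are distinct, these numbers must vanish. This is impossible, because the polynomials $\pi_i$ have no common root.

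Thus $w(\alpha)=v(\alpha)/q(\alpha)$ is continuous on $[0,\infty)$ and minimizes $J(u)+\alpha\|Bu\|^2$. Hence it solves (1) for the radius $\|Bw(\alpha)\|$. We have $\|Bw(0)\|\ge\rho$ and $\alpha\|Bw(\alpha)\|^2\le\|f\|^2$. So these radii cover $(0,\rho]$, and $S=(0,\infty)$. □

THEOREM 1. *The function $\nu$ is lower semicontinuous, and $S$ is an $F_\sigma$ set. If $n<\infty$, then $S$ consists of at most $n$ points and possibly a half-line.*

*Proof.* The function $J_*$ is finite and convex on $(0,\infty)$, hence continuous. Let $R_k\to R>0$, and let $u_k$ be solutions for the radii $R_k$ with $\|u_k\|\le c$. A weak limit point $u$ of $(u_k)$ satisfies $\|u\|\le c$, $\|Bu\|\le R$ and $J(u)\le J_*(R)$. So the sets $\{\nu\le c\}$ are closed in $(0,\infty)$, and $S=\{\nu<\infty\}$ is an $F_\sigma$ set.

The operator $B^*$ is injective on $R(B)$. By Lemma 1, either $S=(0,\infty)$ or $S\cap(0,\rho)$ has at most $n$ points. □

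**2.** We now construct problems with a prescribed set $S$. The constructions in this section and the next have a common form.

Let $G_0$ be a closed subspace of $\overline{R(B)}$, and let $Q$ be the orthogonal projector of $G$ onto $G_0$. Let $W$ be a bounded, self-adjoint, nonnegative and injective operator on $G_0$. Let $\Gamma$ be a bounded operator from $H$ to a Hilbert space $F_1$ such that $\Gamma(\operatorname{Ker}B)$ is dense in $F_1$. Put

$$F=G_0\oplus F_1,\qquad Au=(WQBu,\ \Gamma u),\qquad f=(f_0,f_1), \tag{5}$$

where $x=Wf_0\ne0$. As in the finite-dimensional theory [**7**], we use the multiplier as a parameter:

$$g_\alpha=(W^2+\alpha I)^{-1}x,\qquad R_\alpha=\|g_\alpha\|.$$

Here $\alpha>0$, and $\alpha=0$ is also admitted when $W$ is invertible. The function $R_\alpha$ is continuous and strictly decreasing, and it tends to $0$ as $\alpha\to\infty$.

LEMMA 2. *For the data (5) and $R=R_\alpha$, the solutions of (1) are exactly the solutions of the system $Bu=g_\alpha$, $\Gamma u=f_1$.*

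*Proof.* The function $\Phi(g)=\|WQg-f_0\|^2+\alpha\|g\|^2$ on $G$ satisfies

$$\Phi(g)=\Phi(g_\alpha)+\|W(Qg-g_\alpha)\|^2+\alpha\|g-g_\alpha\|^2. \tag{6}$$

Hence, for $\|Bu\|\le R_\alpha$,

$$J(u)\ge\|Wg_\alpha-f_0\|^2+\|W(QBu-g_\alpha)\|^2+\|\Gamma u-f_1\|^2.$$

There are feasible $u_i$ with $Bu_i\to g_\alpha$. Adding elements of $\operatorname{Ker}B$, we can also achieve $\Gamma u_i\to f_1$. So $J_*(R_\alpha)=\|Wg_\alpha-f_0\|^2$, and a feasible $u$ is optimal if and only if $QBu=g_\alpha$ and $\Gamma u=f_1$. Together with $\|Bu\|\le\|g_\alpha\|$, the first equality means $Bu=g_\alpha$. □

The next lemma is the source of the irregular behaviour. In it, $[0,\infty]$ is the compactified half-axis.

LEMMA 3. (a) *If $T\subset(0,\infty)$ has an accumulation point in $(0,\infty)$, then the functions $(1+\alpha)/(t+\alpha)$, $t\in T$, span a dense subspace of $C[0,\infty]$.*

(b) *Let $V$ be a linear space of functions on $[0,\infty)$ such that $(1+\alpha)V$ is a dense subspace of $C[0,\infty]$. Let $\psi:[0,\infty)\to(0,\infty]$ be lower semicontinuous, with $(1+\alpha)^2\psi(\alpha)\ge c>0$. Then there are $p_l\in V$ such that $\psi=\sum_{l=1}^\infty p_l^2$ everywhere on $[0,\infty)$.*

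*Proof.* (a) In the variable $s=1/(1+\alpha)\in[0,1]$, the functions are $1/(1+(t-1)s)$. Let a finite signed measure $\mu$ annihilate them. The function $t\mapsto\int(1+(t-1)s)^{-1}d\mu(s)$ is analytic on $(0,\infty)$, so it vanishes identically. Its Taylor coefficients at $t=1$ are, up to sign, the moments of $\mu$. Thus $\mu=0$.

(b) Extend $(1+\alpha)^2\psi$ by the value $c$ at infinity. The extension is positive and lower semicontinuous on a compact metric space. It is therefore the pointwise limit of continuous functions $0<\psi_1<\psi_2<\cdots$.

Suppose $q_1,\dots,q_{l-1}\in(1+\alpha)V$ have been chosen with $\sum_{i<l}q_i^2<\psi_l$. Take $q_l\in(1+\alpha)V$ so close to $(\psi_l-\sum_{i<l}q_i^2)^{1/2}$ that

$$\psi_l-1/l<\sum_{i\le l}q_i^2<\psi_{l+1}.$$

The functions $p_l=q_l/(1+\alpha)$ have the required property. □

We have to place these functions into the curve $g_\alpha$ while keeping control of the correspondence between $\alpha$ and $R$. Suppose $G_0$ contains an orthonormal system

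$$e_{0j}\quad(j\ge1),\qquad e_{kj}\quad(1\le j\le k),\qquad\text{with}\quad W^2e_{kj}=t_je_{kj}\ \text{ for all } k\ge0, \tag{7}$$

where the numbers $t_j>0$ are distinct and have a positive accumulation point. For $k\ge1$ put $d_k=k^{-1/2}(e_{k1}+\dots+e_{kk})$. Fix positive numbers $m_j$, $\varepsilon_k$, $\kappa_k$ with

$$\sum_jm_j^2/t_j<\infty,\qquad \varepsilon_k\le1,\qquad \kappa_k\le\varepsilon_k/k. \tag{8}$$

LEMMA 4. *For every $F_\sigma$ set $E\subseteq[0,\infty)$ there is $x=\sum x_{kj}e_{kj}\in R(W)$ such that $|x_{0j}|\le m_j$, $|x_{kj}|\le\varepsilon_k$ for $k\ge1$, and, for all admitted $\alpha$,*

$$R_\alpha^2=\sum_j\frac{m_j^2}{(t_j+\alpha)^2}, \tag{9}$$

$$\sum_k\kappa_k^{-2}\langle g_\alpha,d_k\rangle^2<\infty\iff\alpha\in E. \tag{10}$$

*In particular, $R_\alpha$ does not depend on $E$.*

*Proof.* Write $E$ as an increasing union of closed sets $E_i$, $i\ge1$. Put $\psi(\alpha)=\min\{i:\alpha\in E_i\}$ on $E$ and $\psi=\infty$ elsewhere. This function is lower semicontinuous, so Lemma 3 gives

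$$\psi=\sum_lp_l^2,\qquad p_l(\alpha)=\sum_{j\le N_l}\frac{a_{lj}}{t_j+\alpha}.$$

Choose $k_1<k_2<\cdots$ so large that $k_l\ge N_l$ and $|a_{lj}|/\sqrt{k_l}\le\min(1,2^{-l}m_j)$ for $j\le N_l$. Put

$$x_{k_lj}=\kappa_{k_l}\sqrt{k_l}\,a_{lj},\qquad j\le N_l,$$

and let all other $x_{kj}$ with $k\ge1$ be zero. By (8), $|x_{kj}|\le\varepsilon_k$ and $\sum_{k\ge1}x_{kj}^2\le m_j^2$. Define $x_{0j}\ge0$ by $\sum_{k\ge0}x_{kj}^2=m_j^2$.

Then $x\in R(W)$ by (8), and (9) holds. Finally, $\langle g_\alpha,d_k\rangle$ equals $\kappa_kp_l(\alpha)$ for $k=k_l$ and is zero for the other $k$. So the sum in (10) equals $\psi(\alpha)$. □

In finite dimension we use the following substitute.

LEMMA 5. *Let $1\le\dim G_0=r<\infty$, and let $W$ have simple eigenvalues. Let $b>0$, and let $P\subset(0,b]$ have at most $r$ points. Then there are $x\in G_0$ with $R_0=b$ and an affine function $\ell(g)=\ell(0)+\langle\gamma,g\rangle$ on $G_0$ such that, for $\alpha\ge0$,*

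$$\ell(g_\alpha)=0\iff R_\alpha\in P.$$

*Proof.* Let $W^2e_j=t_je_j$ for an orthonormal basis $(e_j)$. Take $x=c\sum e_j$, with $c>0$ chosen so that $R_0=b$. Write $P=\{R_{\alpha_1},\dots,R_{\alpha_p}\}$. Since $p\le r$, the function

$$\prod_{i\le p}(\alpha-\alpha_i)\Big/\prod_{j\le r}(t_j+\alpha)$$

is a linear combination of $1$ and the fractions $1/(t_j+\alpha)$. Hence it is an affine function of $g_\alpha$. □

We also need a standard property of operator ranges (cf. [**8**]).

LEMMA 6. *If a bounded operator $T$ between Hilbert spaces is not normally solvable, then there are orthonormal vectors $h_i\in R(T)$ and positive numbers $s_i\to0$ such that, for $(c_i)\in l_2$,*

$$\sum c_ih_i\in R(T)\iff\sum c_i^2/s_i^2<\infty.$$

*Proof.* The operator $K=(TT^*)^{1/2}$ has the same range as $T$, so its spectrum accumulates at $0$. Choose disjoint compact intervals in $(0,\infty)$, tending to $0$, whose spectral subspaces $Y_i$ are nonzero. Take unit vectors $h_i\in Y_i$ and vectors $z_i\in Y_i$ with $Kz_i=h_i$. Put $s_i=1/\|z_i\|$.

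If $\sum c_i^2/s_i^2<\infty$, then $\sum c_ih_i=K\sum c_iz_i$. Conversely, if $\sum c_ih_i=Kz$, then the projection of $z$ onto $Y_i$ is $c_iz_i$. Hence $\sum c_i^2/s_i^2\le\|z\|^2$. □

THEOREM 2. *Fix $B\ne0$. As $F$, $A$ and $f$ vary, the sets $S(A,B,f)$ are exactly the following.*

(a) *If $B$ is normally solvable and $\dim\operatorname{Ker}B<\infty$: only $(0,\infty)$.*

(b) *If $B$ has finite rank $r$ and $\dim H=\infty$: the set $(0,\infty)$, and all unions of at most $r$ sets of the form $\{b\}$ or $[b,\infty)$ with $b>0$, the empty union included.*

(c) *In all other cases: all $F_\sigma$ subsets of $(0,\infty)$. Moreover, there is a single operator $A$ for which all these sets are obtained by varying $f$.*

*Proof.* (a) The ellipsoid is the sum of a weakly compact set and a finite-dimensional subspace. So is its image under $A$. This image is therefore closed and convex, and it contains a point nearest to $f$.

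(b) Let $S\ne(0,\infty)$, so that $\rho>0$. By Lemma 1, at most $r$ points of $S$ satisfy $R\le\rho$. If $\rho<\infty$, then $\rho$ is one of them, because the finite-dimensional affine subspace $BZ$ has an element of least norm. So $S$ has the stated form.

Conversely, $f=0$ gives $(0,\infty)$. Any other listed set has the form $P$ with $b\notin P$, or $P\cup[b,\infty)$ with $b\in P$, where $P\subset(0,b]$ has at most $r$ points. Take $G_0=R(B)$, any $W$ with simple positive eigenvalues, and $x$, $\ell$ from Lemma 5. Choose an orthonormal sequence $(v_k)$ in $\operatorname{Ker}B$ and put

$$F_1=l_2,\qquad \Gamma u=\Big(\frac{\langle\gamma,Bu\rangle+\langle u,v_k\rangle}{k}\Big)_{k\ge1},\qquad f_1=\Big(-\frac{\ell(0)}k\Big)_{k\ge1}.$$

For $g\in G_0$, the system $Bu=g$, $\Gamma u=f_1$ is solvable if and only if $\ell(g)=0$. By Lemma 2, $S\cap(0,b]=P$. For $R\ge b$ the infimum in (1) is zero, and $Au=f$ forces $Bu=g_0$. So these radii belong to $S$ if and only if $b\in P$.

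(c) Necessity is contained in Theorem 1. In both constructions below, the sequence $m_j\le2^{-j}$ is strictly decreasing, and we put

$$t_j=m_j\quad(j\text{ odd}),\qquad t_j=1+1/j\quad(j\text{ even}).$$

The space $G_0$ is the closed span of the $e_{kj}$, and $W$ is defined by (7). Then $\sum m_j^2/t_j<\infty$, while the sum (9) tends to infinity as $\alpha\to0$. So $\alpha\mapsto R_\alpha$ is a homeomorphism of $(0,\infty)$ onto itself. It suffices to find $A$, independent of $E$, such that the vector $x$ of Lemma 4 and $f_1=0$ give

$$R_\alpha\in S\iff\alpha\in E\qquad(\alpha>0). \tag{11}$$

First let $B$ be normally solvable. Then its range and kernel are infinite-dimensional. Take any orthonormal systems $(e_{kj})$ in $R(B)$ and $(v_k)$ in $\operatorname{Ker}B$. Put $m_j=2^{-j}$, $\varepsilon_k=1$, $\kappa_k=1/k$, and

$$F_1=l_2,\qquad\Gamma u=\big(\langle Bu,d_k\rangle+\kappa_k\langle u,v_k\rangle\big)_{k\ge1}.$$

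The system $Bu=g_\alpha$, $\Gamma u=0$ is solvable exactly when the series in (10) converges. So Lemma 2 gives (11).

Now let $B$ not be normally solvable. Put $F_1=\{0\}$, and take $h_i$, $s_i$ from Lemma 6 for $T=B$. Let $e_{0j}=h_{2j}$, and choose a strictly decreasing positive sequence $m_j\le2^{-j}\min(1,s_{2j})$.

For $k=1,2,\dots$ in turn, select $k-1$ unused vectors $h_i$ with odd indices. Let $\sigma_k$ be the minimum of $1$ and their numbers $s_i$, and put $\varepsilon_k=2^{-k}\sigma_k$. Select one more unused $h_i$ with odd index and $s_i\le\varepsilon_k/k$. Call it $d_k$ and put $\kappa_k=s_i$. In the span of these $k$ vectors choose an orthonormal basis $e_{k1},\dots,e_{kk}$ whose sum is $\sqrt k\,d_k$.

Expand $g_\alpha=\sum c_ih_i$. The contribution to $\sum c_i^2/s_i^2$ of all vectors other than the $d_k$ is at most

$$\frac1{\alpha^2}\Big(\sum_j\frac{m_j^2}{s_{2j}^2}+\sum_k\frac{k\varepsilon_k^2}{\sigma_k^2}\Big)<\infty.$$

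The contribution of the $d_k$ is the series in (10). Thus $g_\alpha\in R(B)$ if and only if $\alpha\in E$, and Lemma 2 again gives (11). □

For $\alpha>0$, identity (6) shows that the system in Lemma 2 also describes the minimizers of the Tikhonov functional $J(u)+\alpha\|Bu\|^2$. So in case (c), the parameters $\alpha>0$ for which this functional has a minimizer can likewise form any $F_\sigma$ set.

**3.** We return to normally solvable pairs. If (i) or (ii) holds, then $S=(0,\infty)$ by [**1**, Theorem 2]. The next theorem treats all remaining pairs. For normally solvable operators $n=\dim(\operatorname{Ker}A+\operatorname{Ker}B)^\perp$, so $n$ depends only on the kernels.

THEOREM 3. *Let $A_0:H\to F$ and $B$ be normally solvable, with kernels $L$ and $M$. Suppose that $L+M$ is not closed and that $n=\dim(L+M)^\perp\ge1$. As $f$ runs over $F$ and $A:H\to F$ runs over the normally solvable operators with kernel $L$, the sets $S(A,B,f)$ are exactly:*

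(a) *for $n<\infty$, the unions of an open half-line $(b,\infty)$, $b\ge0$, and at most $n$ points of $(0,\infty)$;*

(b) *for $n=\infty$, the $F_\sigma$ subsets of $(0,\infty)$ that contain a half-line.*

*For any $\varepsilon>0$, each of these sets occurs with $\|A-A_0\|<\varepsilon$. In case (b), one such $A$ serves for all the sets.*

*Proof.* If $A$ is normally solvable, then $\rho<\infty$ and $(\operatorname{Ker}A)^\perp=R(A^*)$. So necessity follows from Lemma 1 and Theorem 1.

For the converse we may assume $F=R(A_0)$ and $G=R(B)$. Put

$$D=A_0M,\qquad F_1=\overline D,\qquad G_0=(BL)^\perp.$$

We have $D\ne F_1$, since $A_0^{-1}(D)=L+M$ is not closed. Both $A_0$ and $B$ are open maps, so

$$A_0^{-1}(F_1)=\overline{L+M}=B^{-1}(\overline{BL}).$$

Thus $QB$ and the $F_1^\perp$-component of $A_0$ are surjections onto $G_0$ and $F_1^\perp$ with the same kernel $\overline{L+M}$. Hence $\dim G_0=n$, and the two maps differ by an isomorphism $G_0\to F_1^\perp$. We identify these spaces by the unitary factor in its polar decomposition. Then

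$$A_0u=(W_0QBu,\ \Gamma_0u),$$

where $W_0$ is positive and invertible and $\Gamma_0M=D$.

For a positive invertible $W$ and a bounded $C:G_0\to F_1$, consider

$$Au=(WQBu,\ \Gamma_0u+CQBu).$$

This operator is the composition of $A_0$ with an automorphism of $F$, so it is surjective with kernel $L$. It has the form (5), and it is close to $A_0$ when $\|W-W_0\|$ and $\|C\|$ are small. Let $\Lambda$ be the restriction of $\Gamma_0B^+$ to $G_0$. By Lemma 2,

$$R_\alpha\in S\iff f_1-(\Lambda+C)g_\alpha\in D\qquad(\alpha\ge0). \tag{12}$$

The solutions of $Au=f$ form a translate of $L$ on which $QBu=g_0$. Their image under $B$ is dense in $g_0+\overline{BL}$, and therefore

$$(R_0,\infty)\subseteq S. \tag{13}$$

(a) For $b=0$ take $f=0$. Let $b>0$, and let $P\subset(0,b]$ have at most $n$ points. Choose $W$ close to $W_0$ with simple eigenvalues, and take $x$, $\ell$ from Lemma 5. Since $D$ is dense in $F_1$, there is $C_1:G_0\to F_1$ of arbitrarily small norm with $(\Lambda+C_1)G_0\subseteq D$. Take $w\in F_1\setminus D$ of small norm and put

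$$Cg=C_1g+\langle\gamma,g\rangle w,\qquad f_1=-\ell(0)w.$$

The right side of (12) now says that $\ell(g_\alpha)=0$. Together with (13), this gives $S=P\cup(b,\infty)$.

(b) Fix a small $\delta>0$ and a point $\omega>0$ of the essential spectrum of $W_0$. The spectral subspace $X$ of $W_0$ for the interval $(\omega-\delta,\omega+\delta)$ is infinite-dimensional. Choose an orthonormal system $(e_{kj})$ in $X$. Put $We_{kj}=(\omega+\delta/j)e_{kj}$, put $W=\omega I$ on the orthogonal complement of this system in $X$, and put $W=W_0$ on $X^\perp$. Then $\|W-W_0\|\le2\delta$, and (7) holds with $t_j=(\omega+\delta/j)^2$.

Choose $v_{kj}\in M$ with $\sum_{k,j}\|\Gamma_0v_{kj}-\Lambda e_{kj}\|<\delta$. Then choose positive numbers $m_j$ and $\varepsilon_k\le1$ with

$$\sum_jm_j(1+\|v_{0j}\|)+\sum_{k\ge1}\varepsilon_k\sum_{j\le k}\|v_{kj}\|<\infty. \tag{14}$$

Apply Lemma 6 to the restriction of $\Gamma_0$ to $M$, and pass to a subsequence. This gives orthonormal $w_k\in F_1$ and $0<\kappa_k\le\varepsilon_k/k$ such that $\sum c_kw_k\in D$ if and only if $\sum c_k^2/\kappa_k^2<\infty$. Conditions (8) hold. Define

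$$Cg=\sum_{k,j}\langle g,e_{kj}\rangle(\Gamma_0v_{kj}-\Lambda e_{kj})+\delta\sum_k\langle g,d_k\rangle w_k.$$

Then $\|C\|\le2\delta$, and the operator $A$ is now fixed.

Given an $F_\sigma$ set $E\subseteq[0,\infty)$, take $x$ from Lemma 4 and $f_1=0$. For $\alpha\ge0$ we have $|\langle g_\alpha,e_{kj}\rangle|\le\omega^{-2}|x_{kj}|$. By (14), the series $v=\sum\langle g_\alpha,e_{kj}\rangle v_{kj}$ converges absolutely in $M$, and

$$(\Lambda+C)g_\alpha=\Gamma_0v+\delta\sum_k\langle g_\alpha,d_k\rangle w_k.$$

By (10) and (12), $R_\alpha\in S$ if and only if $\alpha\in E$.

The homeomorphism $\alpha\mapsto R_\alpha$ of $[0,\infty)$ onto $(0,R_0]$ does not depend on $E$. In view of (13), we obtain every $F_\sigma$ set containing $(R_0,\infty)$. By (2), we obtain every $F_\sigma$ set containing a half-line. □

*Example.* The pair of orthogonal projectors in the example of [**1**] has $n=1$. So an arbitrarily small change of $A$, preserving its kernel and normal solvability, produces a problem with $S=\{1\}\cup(2,\infty)$. No such change produces $\{1\}\cup[2,\infty)$. When $n=\infty$, we can arrange that for $R<1$ the problem is solvable exactly at the rational radii. By Theorem 1, the same is impossible for the irrational radii.

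**4.** The set $S$ records only where $\nu$ is finite. We now show that the whole function $\nu$ can be prescribed, in a smoothing problem for vector-valued functions.

Let $\mathcal H$ consist of the functions $u=(u^{(0)},u^{(1)},\dots)$ in the Sobolev space $H^1(0,\infty;l_2)$ for which

$$\|u\|_{\mathcal H}^2=\|u\|_{L_2}^2+\|u'\|_{L_2}^2+\sum_{k\ge1}k^2u^{(k)}(0)^2<\infty.$$

This is a Hilbert space. The problem

$$\|u-f\|_{L_2}^2\to\inf,\qquad u\in\mathcal H,\quad\|u'\|_{L_2}\le R, \tag{15}$$

where $f\in L_2(0,\infty;l_2)$, has the form (1).

THEOREM 4. *A function $\nu:(0,\infty)\to(0,\infty]$ is the norm function of some problem (1) with strictly decreasing $J_*$ if and only if it is lower semicontinuous and $\inf_R\nu(R)/R>0$. If this infimum exceeds $1$, the problem can be taken to be (15) with a suitable $f$.*

*Proof.* If $J_*$ is strictly decreasing, every solution satisfies $\|Bu\|=R$, and so $R\le\|B\|\nu(R)$. With Theorem 1 this proves necessity.

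Multiplying the norm of the space by a constant multiplies $\nu$ by that constant. So it remains to treat a lower semicontinuous $\nu$ with $\nu(R)\ge\theta R$, $\theta>1$. Choose $a\ge1$ with $1+a^{-2}<\theta^2$.

Let $\hat u$ denote the unitary cosine transform. For $u\in H^1$,

$$\|u'\|_{L_2}=\|\xi\hat u\|_{L_2},\qquad u(0)=\sqrt{2/\pi}\int_0^\infty\hat u(\xi)\,d\xi.$$

We shall choose $f$ so that

$$\|\hat f(\xi)\|_{l_2}=1/\xi\quad(\xi\ge a),\qquad \hat f(\xi)=0\quad(\xi<a). \tag{16}$$

For $\alpha>0$ define $u_\alpha\in H^1$ by $\hat u_\alpha=\hat f/(1+\alpha\xi^2)$, and now put

$$R_\alpha^2=\|u_\alpha'\|_{L_2}^2=\int_a^\infty\frac{d\xi}{(1+\alpha\xi^2)^2}.$$

The map $\alpha\mapsto R_\alpha$ is a decreasing homeomorphism of $(0,\infty)$ onto itself. Integration over $[a,a+1]$ gives $(1+\alpha)R_\alpha\ge(a+1)^{-2}$. The norm $\|u_\alpha\|_{L_2}$ is also determined by (16). It is continuous in $\alpha$ and does not exceed $R_\alpha/a$.

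The function $u_\alpha$ is the unique minimizer of $\|u-f\|_{L_2}^2+\alpha\|u'\|_{L_2}^2$ on $H^1$. Hence it is the unique minimizer of $\|u-f\|_{L_2}$ among the $u\in H^1$ with $\|u'\|_{L_2}\le R_\alpha$. Its truncations to finitely many components are feasible in (15) and converge to it in $L_2$. Therefore $J_*(R_\alpha)=\|u_\alpha-f\|_{L_2}^2$, which increases strictly with $\alpha$. Moreover, (15) with $R=R_\alpha$ is solvable exactly when $u_\alpha\in\mathcal H$, and then $u_\alpha$ is its only solution.

The function

$$\psi(\alpha)=\nu(R_\alpha)^2-R_\alpha^2-\|u_\alpha\|_{L_2}^2$$

is lower semicontinuous and at least $(\theta^2-1-a^{-2})R_\alpha^2$. So $(1+\alpha)^2\psi(\alpha)\ge c$ for some $c>0$. Put $\psi(0)=c$. Let $V$ be the space of functions

$$p(\alpha)=\sqrt{2/\pi}\int_a^{a+1}\frac{h(\xi)\,d\xi}{1+\alpha\xi^2},$$

where $h$ is bounded, measurable and zero outside $[a,a+1]$. The kernel $(1+\alpha)/(1+\alpha\xi^2)$ is continuous on $[0,\infty]\times[a,a+1]$. So for each fixed $\xi$ it belongs to the closure of $(1+\alpha)V$. By Lemma 3(a) with $t=\xi^{-2}$, this closure is $C[0,\infty]$. Lemma 3(b) now gives $\psi=\sum p_l^2$, where $p_l\in V$ corresponds to some $h_l$.

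Choose $1\le k_1<k_2<\cdots$ with $\sup|h_l|/k_l\le2^{-l}/(a+1)$. Put $\hat f^{(k_l)}=h_l/k_l$, and let the other components with $k\ge1$ vanish. Then $\sum_{k\ge1}\hat f^{(k)}(\xi)^2\le\xi^{-2}$, so $\hat f^{(0)}$ can be chosen to satisfy (16). For this $f$ we have $k_lu_\alpha^{(k_l)}(0)=p_l(\alpha)$. Hence

$$\|u_\alpha\|_{\mathcal H}^2=\|u_\alpha\|_{L_2}^2+R_\alpha^2+\psi(\alpha)=\nu(R_\alpha)^2,$$

infinite values included. □

For instance, take $\nu(1)=2$ and $\nu(R)=2R+|R-1|^{-1}$ for $R\ne1$. The resulting problem has a unique solution for every radius, and yet the solutions are unbounded as $R\to1$.

**5.** Finally, we compare the ellipsoid with the other constraint set studied in [**1**], the polyhedron

$$U_\beta=\{u\in H:\langle c_i,u\rangle\le\beta_i,\ i=1,\dots,m\},\qquad c_i\in H.$$

The proof uses the familiar decomposition by active constraints (cf. [**9**]).

THEOREM 5. *For any $A$ and $f$, the set of $\beta\in\mathbb R^m$ for which $J$ has a minimizer on $U_\beta$ is a union of at most $2^m$ closed polyhedra. In particular, for fixed $\beta$, the numbers $R>0$ for which $J$ has a minimizer on $RU_\beta$ form at most $2^m$ intervals, possibly degenerate, which are closed in $(0,\infty)$.*

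*Proof.* Put $Bu=(\langle c_i,u\rangle)_{i\le m}$, and let $\Pi$ be the orthogonal projector of $F$ onto $(A\operatorname{Ker}B)^\perp$. For $g\in R(B)$,

$$\inf\{J(u):Bu=g\}=q(g):=\|\Pi(AB^+g-f)\|^2.$$

This infimum is attained if and only if $(I-\Pi)(AB^+g-f)\in A\operatorname{Ker}B$. Such $g$ form an affine subspace $Y$, possibly empty, of the finite-dimensional space $R(B)$.

Thus $J$ has a minimizer on $U_\beta$ exactly when some $g\in Y$ minimizes the convex quadratic function $q$ on $\{g\in R(B):g\le\beta\}$. This means that, for some $\lambda\in\mathbb R^m$,

$$g\in Y,\quad \nabla q(g)+\lambda\perp R(B),\quad g\le\beta,\quad\lambda\ge0,\quad\lambda_i(g_i-\beta_i)=0\quad(i\le m).$$

Choose, for each $i$, which of the last two factors vanishes. Each of the $2^m$ choices defines a closed polyhedron in the variables $(\beta,g,\lambda)$. Its projection onto the variables $\beta$ is again a closed polyhedron. The last assertion follows from $RU_\beta=U_{R\beta}$. □
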